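# Stepsize Locking and the Memory of Nonmonotone Newton Methods at Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory a nonmonotone linesearch needs in order to accept the full Newton step near a singular solution of a system of equations. We treat regular singularities of any corank, at which the singular equations vanish to order $m$ and the second derivative is nonzero along a null direction. The iterates are assumed to approach the solution outside an algebraic set of exceptional directions. The obstruction is that the stepsize can lock at a constant value below one.

For step halving and an Armijo constant at most $1/(4m)$, we find the exact requirement for each of the three reference values proposed by Ferris and Lucidi. With memory $M$, the maximum rule guarantees eventual unit steps if and only if $M\ge m-3$, and the mean rule if and only if $M\ge 2m-7$. The recursive rule fails for every $M$ when $m\ge5$. Whenever a rule fails, every sufficiently small power of $1/2$ is the permanent stepsize from an open set of starting points. No bounded number of unchecked steps prevents this.

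## 1 Introduction

This paper studies when a stabilized Newton method for $H(x)=0$ eventually reduces to Newton's method itself. The stabilization is that of Ferris and Lucidi [FL91], which builds on [GLL86, GLL91]. It has two devices for admitting unit steps. Trial points are compared with a reference value formed from the current and $M$ earlier values of the merit function. In addition, up to $N$ steps may be taken before any check is made, as in the watchdog technique [CPLP82].

Three reference values are offered in [FL91], and the convergence theory does not distinguish among them. That theory allows singular solutions, but acceptance of the unit step is proved only at nonsingular ones, where neither device is needed for it. We ask which device secures the unit step at a singular solution, and how much of it is required.

The undamped method is well understood at regular singularities [Red78, Gri80, DKK83]. If the singular equations vanish to order $m$, it converges with ratio $1-1/m$ from a starlike domain. See [DP22] for recent work on accelerating it. It is also known that damping based on the residual can be slow on ill-conditioned systems [AO87, Deu04].

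The closest work is that of Fischer, Izmailov and Solodov [FIS21], extended to semismooth derivatives in [FIJ23]. Under 2-regularity, which is our case $m=2$, they prove that a monotone linesearch eventually accepts the unit step from an asymptotically dense set of starting points. We know of no corresponding result for larger $m$.

A new effect appears at $m=4$. Let $H(t,y)=(y+t^2,\,t^4)$ and $p=y+t^2$. A Newton step of length $\alpha$ gives
$$t^+=(1-\alpha/4)t,\qquad p^+=(1-\alpha)p+\alpha^2t^2/16 .$$
Suppose that $t$ is small and $p=t^2/17$. The unit step raises $p$ to $t^2/16$, so a monotone search rejects it. The half step gives $p^+=(t^+)^2/17$, and the situation repeats forever. The ratio of convergence is $7/8$ instead of $3/4$. We shall see that this state is stable, and that there is a similar state for each stepsize $1/4,1/8,\dots$. We call these states *locks*.

We show that one scalar inequality governs the locks, and that the lower limit of the stepsizes must either equal one or satisfy its weak form. This leads to the memory thresholds stated in the abstract. We use the unmodified Newton direction throughout. Irregular singularities [GO83] and the modified directions of [FL91] are not considered.

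Section 2 states the algorithm and the assumptions and proves the general convergence theorem. Section 3 shows that locks occur, and that a short memory traps every run which arrives near a regular null direction with a small residual. Section 4 derives the thresholds. Section 5 gives systems which satisfy the global hypotheses of [FL91] and on which large sets of starting points are affected.

## 2 Stabilized Newton iterations near a singular solution

Let $H:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and put
$$\theta(x)=\tfrac12\|H(x)\|^2,\qquad d(x)=-H'(x)^{-1}H(x).$$
We write $\theta_k=\theta(x^k)$ and $F_k=\max\{\theta_{k-i}:0\le i\le\min(k,M)\}$.

**Stabilized Newton Algorithm**

**Data:** $x^0$, constants $\gamma,\nu\in(0,1)$, and integers $M,N\ge0$. Set $k=0$ and $W_0=\theta_0$.

**Step 1** (optional, and absent if $N=0$): Take between $1$ and $N$ unit Newton steps from $x^k$. If $\theta<W_k$ at the last point, call it $x^{k+1}$, set $\alpha_k=1$ and go to Step 3. Otherwise discard these steps.

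**Step 2:** Let $\alpha_k$ be the largest $\alpha\in\{1,\nu,\nu^2,\dots\}$ such that
$$\frac{\theta(x^k+\alpha d(x^k))}{\theta_k}+2\gamma\alpha\le\frac{W_k}{\theta_k}, \tag{1}$$
and set $x^{k+1}=x^k+\alpha_kd(x^k)$.

**Step 3:** Increase $k$ by one, compute $W_k$ and go to Step 1. $\triangle$

An infinite sequence generated in this way is called a *run*. We place no restriction on when Step 1 is tried. Thus the case $\nu=1/2$ includes Algorithm NMS of [FL91], with the Newton direction and the auxiliary function $2\theta$, for every choice of its step-length tolerances. The points $x^k$ are its accepted checkpoints.

The reference value is given by one of the three rules of [FL91]:
$$
\begin{aligned}
\text{maximum:}\quad&W_k=F_k,\\
\text{mean:}\quad&W_k=\max\big[\theta_k,\ \text{the mean of }\theta_{k-i},\ 0\le i\le\min(k,M)\big],\\
\text{recursive:}\quad&W_k=\min\big[F_k,\ \tfrac12(W_{k-1}+\theta_k)\big].
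\end{aligned}
$$
In each case $\theta_k\le W_k\le F_k$, and $F_k$ is nonincreasing. To each rule we attach a *gain* $g(r)$, defined for $r\ge1$, and a *lag* $L=g'(1+)$.

| Rule | $g(r)$ | $L$ |
|---|---|---|
| maximum | $r^M$ | $M$ |
| mean | $(1+r+\dots+r^M)/(M+1)$ | $M/2$ |
| recursive | $\min[r^M,\,1/(2-r)]$ | $\min[M,1]$ |

Here $1/(2-r)$ is read as $+\infty$ for $r\ge2$. In all three cases $g$ is continuous and $g(r)\ge r^L$.

**Lemma 1** *Let $r\ge1$.*

(a) *If $\theta_j\le r\theta_{j+1}$ for all $j<k$, then $W_k\le g(r)\theta_k$.*

(b) *For each $g_0<g(r)$ there is an integer $I$ such that, if $\theta_{k-i}\ge r^i\vartheta>0$ for $0\le i\le I$, then $W_k\ge g_0\vartheta$.*

(c) *For each $L'>L$ there are $I$ and $r_0>1$ such that, if $r\le r_0$ and $\theta_j\le r\theta_{j+1}$ for $k-I\le j<k$, then $W_k\le(1+L'(r-1))\theta_k$.*

**Proof** For the first two rules the assertions are immediate, with $I=M$. For the recursive rule let $T(w)=\min[r^M,(rw+1)/2]$. This map is nondecreasing, and its iterates from $w=1$ increase to $g(r)$.

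In (a), the ratios $w_j=W_j/\theta_j$ satisfy $w_0=1$ and $w_{j+1}\le T(w_j)$. In (b), the ratios $w_j=W_j/(r^{k-j}\vartheta)$ satisfy $w_j\ge1$ and $w_{j+1}\ge T(w_j)$ for $k-I+M\le j<k$. Both assertions follow.

Part (c) is trivial if $M=0$. Otherwise $W_j/\theta_j\le r^M$ at $j=k-I+M$, so for $r<2$,
$$W_k/\theta_k\le (2-r)^{-1}+(r/2)^{I-M}(r^M-1).$$
At $r=1$ the right side has value $1$ and derivative $1+M2^{M-I}$, which is less than $L'$ for large $I$. □

We place the solution at the origin. Let $J=H'(0)$ and $\mathcal N=\ker J\ne\{0\}$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}J)^\perp$, and put $B(x)=\frac12H''(0)[x,x]$. The following assumptions are in force in Sections 2–4.

**A1:** For an integer $m\ge2$, $H$ is $C^{m+1}$ near $0$ and $\Pi H(x)=Q(x)+O(\|x\|^{m+1})$, where $Q$ is a homogeneous polynomial map of degree $m$.

**A2:** Let $A(x):\mathcal N\to\operatorname{im}\Pi$ be the restriction of $Q'(x)$. There is a unit vector $v\in\mathcal N$ such that $A(v)$ is invertible and $B(v)\neq0$.

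**A3:** $2\gamma\le\min[1/m,\ 1-\nu]$.

A vector $v$ as in (A2) is called *regular*. For $m=2$, (A1) requires only smoothness, and (A2) is 2-regularity in a null direction. The condition $B(v)\ne0$ is then automatic, because $2\Pi B(v)=A(v)v$. For $m\ge3$ it says that the surface defined by the nonsingular equations is curved in the direction $v$. The solution need not be isolated.

Where $A(x)$ is invertible, define
$$G(x)=(m-1)A(x)^{-1}Q(x)\in\mathcal N .$$
By Euler's identity, $G(x)=(1-1/m)x$ for such $x\in\mathcal N$. A unit vector $u$ is *admissible* if $G(u)$ is defined and is a positive multiple of a regular vector. The vectors which are not admissible lie in the zero set of a homogeneous polynomial that is nonzero at $v$. Hence almost every direction is admissible.

We say that $x^k\to0$ *along* $u$ if also $x^k/\|x^k\|\to u$. A run is *admissible* if some subsequence tends to $0$ along an admissible direction. For a regular $v$ put
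$$K(\epsilon)=\{x:\ 0<\|x\|<\epsilon,\ \|x/\|x\|-v\|<\epsilon\}.$$

The next lemma is classical in substance [Gri80, DKK83]. The one after it is a version, for general $m$, of the invariance of starlike domains under damping used in [FIS21].

**Lemma 2** *Let $u$ be a unit vector with $A(u)$ invertible. If $x\neq0$ is small and $x/\|x\|$ is close to $u$, then $H'(x)$ is invertible and $x+d(x)=G(x)+O(\|x\|^2)$.*

**Proof** Let $\rho=\|x\|$ and $\hat x=x/\rho$. The Newton equation for $x^+=x+d(x)$ is $H'(x)x^+=H'(x)x-H(x)$. After its $\Pi$-component is multiplied by $\rho^{1-m}$, it becomes
$$\big(J+Q'(\hat x)+O(\rho)\big)x^+=(m-1)\rho\,Q(\hat x)+O(\rho^2).$$
The matrix $J+Q'(\hat x)$ has a bounded inverse for $\hat x$ near $u$, and it maps $G(x)$ to $(m-1)\rho Q(\hat x)$. □

**Lemma 3** *For each small $\epsilon>0$ there is $\delta>0$ with the following property. Every sequence $x^{k+1}=x^k+\alpha_kd(x^k)$, $0<\alpha_k\le1$, which starts in $K(\delta)$ is well defined and stays in $K(\epsilon)$. If $\sum\alpha_k=\infty$, it tends to $0$ along a regular vector. Otherwise $\inf\|x^k\|>0$.*

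**Proof** Split $x=x_{\mathcal N}+x_\perp$ orthogonally. Since $G$ is smooth near $v$ and homogeneous of degree one, Lemma 2 gives
$$d_{\mathcal N}=-x_{\mathcal N}/m+O(\|x_\perp\|+\|x\|^2),\qquad d_\perp=-x_\perp+O(\|x\|^2) \tag{2}$$
in $K(\epsilon)$. Put $\rho=\|x_{\mathcal N}\|$, $\xi=\|x_\perp\|/\rho$ and $w=x_{\mathcal N}/\rho$. For small $\epsilon$ and some $C\ge1$, a step of length $\alpha$ satisfies
$$1-\tfrac34\alpha\le\frac{\rho^+}{\rho}\le1-\frac{\alpha}{2m},\qquad \xi^+\le(1-\tfrac14\alpha)\xi+C\alpha\rho,\qquad \|w^+-w\|\le C\alpha(\xi+\rho).$$
Hence $V=\xi+4mC\rho$ satisfies $V^+\le(1-\alpha/(4m))V$. As long as the sequence is in $K(\epsilon)$, it follows that $V_k\le V_0$ and
$$\sum\|w^{k+1}-w^k\|\le C\sum\alpha_kV_k\le4mCV_0 .$$
For small $\delta$, induction keeps the sequence in $K(\epsilon)$, and $w^k$ converges to a vector near $v$. This vector is regular, since regularity is an open condition in $\mathcal N$.

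If $\sum\alpha_k=\infty$, then $V_k\to0$. Otherwise $\rho_k\ge\rho_0\prod_j(1-\frac34\alpha_j)>0$. □

We measure the residual against the error made by a unit step. Put
$$e=\frac{B(v)}{\|B(v)\|},\qquad s(x)=\frac{\|B(v)\|\,\|x\|^2}{m^2},\qquad z(x)=\frac{H(x)}{s(x)},\qquad q(\alpha)=\Big(1-\frac\alpha m\Big)^2,$$
and write $s_k=s(x^k)$ and $z^k=z(x^k)$. By (2), $d(x)=-x/m+O(\epsilon\|x\|)$ in $K(\epsilon)$. Taylor's formula then gives, uniformly for $x\in K(\epsilon)$ and $0<\alpha\le1$,
$$H(x+\alpha d(x))=(1-\alpha)H(x)+\alpha^2s(x)\big(e+O(\epsilon)\big), \tag{3}$$
$$s(x+\alpha d(x))=\big(q(\alpha)+O(\epsilon\alpha)\big)s(x). \tag{4}$$
Since $mQ(v)=A(v)v\ne0$, there is also $c_0>0$ such that, for small $\epsilon$,
$$\|H(x)\|\ge c_0\|x\|^m\qquad\text{in }K(\epsilon). \tag{5}$$

Define
$$\lambda(\alpha)=\frac{1-\alpha}{q(\alpha)}\in[0,1),\qquad \bar z(\alpha)=\frac{\alpha^2}{q(\alpha)-1+\alpha}=\frac{\alpha}{1-2/m+\alpha/m^2}.$$
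The function $\bar z$ is constant if $m=2$ and strictly increasing if $m\ge3$. When $z$ is bounded, (3) and (4) show that a step of length $\alpha$ gives
$$z^+=\lambda(\alpha)z+(1-\lambda(\alpha))\bar z(\alpha)e+O(\epsilon). \tag{6}$$

If $z=\zeta e$ with $\zeta>0$, the left side of (1) is, to leading order,
$$\phi(\alpha,\zeta)=(1-\alpha+\alpha^2/\zeta)^2+2\gamma\alpha .$$
This function is strictly decreasing in $\zeta$. By (A3),
$$\phi(\alpha,\bar z(\alpha))=(1-\alpha/m)^4+2\gamma\alpha<1\qquad(0<\alpha\le1). \tag{7}$$

Thus a stepsize remains acceptable in its own steady state. What matters is whether the next larger stepsize is accepted there. This is measured by
$$D(\alpha)=\phi\big(\alpha/\nu,\bar z(\alpha)\big)-g\big(q(\alpha)^{-2}\big),\qquad\alpha\in\{\nu,\nu^2,\dots\}. \tag{8}$$

**Lemma 4** *There is $\delta>0$ such that, once a run retains a unit step from a point of $K(\delta)$, all its later steps are unit steps.*

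**Proof** Choose $\delta$ by Lemma 3. After a unit step from $K(\epsilon)$, (3) and (4) give $z=\bar z(1)e+O(\epsilon)$, whatever the previous value of $z$. At the new point the left side of (1), with $\alpha=1$, is $\phi(1,\bar z(1))+O(\epsilon)$. By (7) this is less than one for small $\epsilon$. Hence the next step is a unit step, whether it comes from Step 1 or Step 2. □

**Lemma 5** *There is $\delta>0$ such that a run which reaches $K(\delta)$, and takes no unit step afterwards, tends to $0$ along a regular vector and has $\inf\alpha_k>0$. Moreover, $z^k$ is bounded.*

**Proof** By (3), $\|H(x+\beta d)\|/\|H(x)\|\le1-\beta+2\beta^2/\|z\|$. If $2\beta\le(1-2\gamma)\|z\|$, this is at most $1-2\gamma\beta$, and $\beta$ satisfies (1). Since $\alpha_k/\nu$ is rejected,
$$\alpha_k\ge c_1\|z^k\|,\qquad c_1=\nu(1-2\gamma)/2. \tag{9}$$
In particular, $z^k$ is bounded.

If $\sum\alpha_k$ were finite, Lemma 3, (5) and (9) would bound $\alpha_k$ away from zero, which is absurd. So the run tends to $0$ along a regular vector, which we now take as $v$. Then (3) and (4) hold with $o(1)$ in place of $O(\epsilon)$, and (9) holds for large $k$.

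Let $\pi_k=\langle e,H(x^k)\rangle$. For large $k$, (3) and (9) give
$$\pi_{k+1}\ge(1-\alpha_k)\pi_k+\tfrac12c_1\alpha_k\|H(x^k)\| . \tag{10}$$
Suppose that $\pi_k\le0$ for all large $k$. Using $\|H(x^k)\|\ge\frac12|\pi_k|+\frac12c_0\|x^k\|^m$, we obtain
$$|\pi_{k+1}|\le\big(1-(1+\tfrac14c_1)\alpha_k\big)|\pi_k|-\tfrac14c_0c_1\alpha_k\|x^k\|^m .$$
By (4) and Bernoulli's inequality,
$$1-(1+o(1))\alpha_k\le\|x^{k+1}\|^m/\|x^k\|^m\le1 .$$
Hence $|\pi_k|/\|x^k\|^m$ eventually decreases by at least $\frac14c_0c_1\alpha_k$ at each step. This contradicts $\sum\alpha_k=\infty$. It follows from (10) that $\zeta_k=\pi_k/s_k$ is positive for all large $k$.

By (A3) we can choose $1-2/m<\mu<\mu'<1-\gamma$. Choose $\beta_0>0$ such that
$$1-2/m+\beta_0/m^2<\mu,\qquad (1-\beta+\mu'\beta)^2+2\gamma\beta\le1\quad(0<\beta\le\beta_0).$$
We claim that for all large $k$, uniformly in $\beta=\nu^i\le\beta_0$,
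$$\zeta_k\ge\beta/\mu\quad\Longrightarrow\quad\alpha_k\ge\beta\ \text{ and }\ \zeta_{k+1}\ge\beta/\mu. \tag{11}$$

Since $\|z^k\|\ge\zeta_k$, (3) bounds the residual ratio for the step $\beta$ by $1-\beta+\mu'\beta$. Thus $\beta$ satisfies (1), and $\alpha:=\alpha_k\ge\beta$. By (3) and (4), the second conclusion holds if
$$(1-o(1))\alpha^2\ge\frac{\alpha\beta}{\mu}\Big(1-\frac2m+\frac{\alpha}{m^2}+o(1)\Big).$$
The right side is at most $(\alpha^2/\mu)(1-2/m+\beta_0/m^2+o(1))$, which proves (11).

Now fix a large $k$, choose $\beta=\nu^i\le\min[\beta_0,\mu\zeta_k]$, and apply (11) repeatedly. □

The stepsizes of a run may vary from one iteration to the next. Nevertheless, the steady states control their lower limit.

**Theorem 6** *Assume (A1)–(A3). Every admissible run converges Q-linearly to $0$ along a regular vector, and $\alpha=\liminf\alpha_k$ is positive. Moreover, one of the following holds.*

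1. *All steps are eventually unit steps, and the error ratio per Newton step tends to $1-1/m$.*
2. *$\alpha\in\{\nu,\nu^2,\dots\}$ and $D(\alpha)\ge0$.*

**Proof** Let a subsequence tend to $0$ along the admissible vector $u$, and put $v=G(u)/\|G(u)\|$. If $u\in\mathcal N$, then $u=v$. If $u\notin\mathcal N$, then along the subsequence $\|H(x)\|\ge c\|x\|$, while $H(x+d(x))=O(\|x\|^2)$. So a unit step is taken, and Lemma 2 describes its end point. In both cases the Newton iterates reach $K(\delta)$ for every $\delta>0$.

Lemmas 3–5 and (4) now give the first assertion. They also show that either case 1 holds, or $\alpha\le\alpha_k\le\nu$ for all large $k$. Assume the latter, and take the limit direction as $v$.

Only finitely many stepsizes occur, so $\lambda(\alpha_k)$ is bounded away from one. Put $\zeta_k=\langle e,z^k\rangle$. By (6),
$$z^k=\zeta_ke+o(1),\qquad \ell:=\liminf\zeta_k\ge\bar z(\alpha).$$
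Let $\beta=\alpha/\nu$. For the trial step $\beta$, the left side of (1) is $\phi(\beta,\zeta_k)+o(1)$. This step is rejected infinitely often, so $\phi(\beta,\ell)\ge1$. By (7),
$$\ell<\bar z(\beta). \tag{12}$$

Choose a subsequence on which $\zeta_{k+1}\to\ell$, $\zeta_k\to\zeta\ge\ell$, and $\alpha_k$ has a constant value $\alpha'$. By (6),
$$\ell=\lambda(\alpha')\zeta+(1-\lambda(\alpha'))\bar z(\alpha'),$$
so $\bar z(\alpha')\le\ell$. Then (12) forces $\alpha'=\alpha$. Thus $\beta$ is rejected along this subsequence. With $q=q(\alpha)$, we have
$$\ell/\zeta=(1-\alpha+\alpha^2/\zeta)/q,\qquad \phi(\beta,\zeta)\ge\limsup W_k/\theta_k\ge1. \tag{13}$$

All late steps have length at least $\alpha$. Hence, for each fixed $i$ and along the subsequence,
$$\theta_{k-i}=\tfrac12s_{k-i}^2\|z^{k-i}\|^2\ge(1-o(1))\,q^{-2i}(\ell/\zeta)^2\theta_k .$$
Lemma 1(b) and (13) give $g(q^{-2})\le(\zeta/\ell)^2\phi(\beta,\zeta)=q^2R(1/\zeta)$, where
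$$R(y)=\frac{X^2+2\gamma\beta}{Y^2},\qquad X=1-\beta+\beta^2y,\qquad Y=1-\alpha+\alpha^2y .$$

We show that $R$ is nondecreasing for $y\ge1/\zeta$. Its derivative has the sign of
$$X(Y-\nu^2X)-2\gamma\beta\nu^2 .$$
Here $Y-\nu^2X=(1-\nu)(1+\nu-\alpha)\ge1-\nu\ge2\gamma$. Also, (13) and (A3) give $X^2\ge1-2\gamma\ge\nu$, so $X\ge\nu^2$. The derivative is therefore nonnegative.

Since $1/\zeta\le1/\bar z(\alpha)$, and $Y=q$ at $y=1/\bar z(\alpha)$, we conclude that
$$g(q^{-2})\le q^2R(1/\bar z(\alpha))=\phi(\beta,\bar z(\alpha)).$$
This is the inequality $D(\alpha)\ge0$. □

## 3 Locking of the stepsize

We turn to the converse of Theorem 6. For a plain linesearch ($N=0$), the next result leaves only the equality case $D(\alpha)=0$ undecided.

**Proposition 7** *Let $\alpha=\nu^i<1$ satisfy $D(\alpha)>0$. If $N\ge1$, assume also that*
$$\bar z(\alpha)^2g(q(\alpha)^{-2})<q(1)^{2(N-1)}. \tag{14}$$
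*Then there is an open set $U$, with $0$ in its closure, such that every run started in $U$ has $\alpha_k=\alpha$ for all $k$. These runs are admissible and converge with ratio $1-\alpha/m$.*

**Proof** Write $\bar z=\bar z(\alpha)$ and $\bar g=g(q(\alpha)^{-2})$. The function $\beta\mapsto\phi(\beta,\bar z)$ is convex on $[0,1]$. It equals $1$ at $0$ and exceeds $\bar g\ge1$ at $\alpha/\nu$. Together with (7), this gives
$$\phi(\alpha,\bar z)<1,\qquad\phi(\beta,\bar z)>\bar g\quad(\alpha/\nu\le\beta\le1). \tag{15}$$

Suppose that all steps before iteration $k$ have length $\alpha$, and that $x^j\in K(\epsilon)$ and $\|z^j-\bar ze\|<\eta$ for $j\le k$. By (3), $\theta_j/\theta_{j+1}=q(\alpha)^{-2}+O(\eta+\epsilon)$ for $j<k$. Lemma 1(a) then gives
$$W_k/\theta_k\le\bar g+O(\eta+\epsilon).$$

A block of $l$ unit steps, $1\le l\le N$, ends at a point where
$$\theta/\theta_k=q(1)^{2(l-1)}/\bar z^2+O(\eta+\epsilon).$$
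For small $\eta$ and $\epsilon$, (14) shows that the block is discarded, and (15) shows that $\alpha_k=\alpha$.

Fix such an $\eta$. By (6), $\|z^{k+1}-\bar ze\|\le\lambda(\alpha)\eta+O(\epsilon)$, which is less than $\eta$ when $\epsilon$ is small enough. With $\delta$ from Lemma 3, the induction applies to every start in
$$U=\{x\in K(\delta):\|z(x)-\bar ze\|<\eta\}.$$
Lemma 3 and (4) give convergence along a regular vector, with the stated ratio.

It remains to show that $0$ is in the closure of $U$. For $m=2$ the function $\bar z(\cdot)$ is constant, so (7) gives $D<0$. Hence $m\ge3$ and $\Pi B=0$, so $B(v)=Jw$ for some $w$. As $\rho\downarrow0$,
$$z(\rho v+\tau\rho^2w)\to m^2(1+\tau)e .$$
The choice $\tau=\bar z/m^2-1$ gives points of $U$ tending to $0$. □

Expanding (8) at $\alpha=0$ gives
$$D(\alpha)=\frac4m(L^*-L)\alpha+O(\alpha^2),\qquad L^*=\frac{m-2-m\nu(1-\gamma)}{2\nu^2}. \tag{16}$$
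If $L<L^*$, then $m\ge3$ and $\bar z(\alpha)\to0$ as $\alpha\to0$. So Proposition 7 applies to every sufficiently small $\alpha=\nu^i$, whatever the value of $N$.

These small locks also act as barriers. A run which arrives below one of them cannot pass it.

**Proposition 8** *Suppose that $L<L^*$. For every $\eta\in(0,1)$ there is $\delta>0$ with the following property. If a run satisfies $x^{k_0}\in K(\delta)$ and $F_{k_0}\le\delta\|x^{k_0}\|^4$ for some $k_0$, then $\alpha_k\le\eta$ for all $k\ge k_0$.*

**Proof** Choose $L'\in(L,L^*)$, and then $\mu\in(0,1-2/m)$ such that
$$L'(1-\mu)<\frac1\nu\Big(\frac\mu\nu-1+\gamma\Big),\qquad \mu\Big(1+\frac1\nu\Big)>1. \tag{17}$$
This is possible because both inequalities hold at $\mu=1-2/m$. There the first is $L'<L^*$, and the second follows from $\mu/\nu>1-\gamma$ and $\mu\ge1/3>\gamma$. Take $I$ from Lemma 1(c).

Let $\alpha=\nu^i$ be small, and put $Z=\alpha/\mu$ and $\omega_j=\sqrt{2F_j}/s_j\ge\|z^j\|$. In this proof $o(1)$ refers to $\alpha\to0$, uniformly over runs and indices. Choose $\delta$ so that $\omega_{k_0}\le\alpha^2$ and so that Lemma 3 holds with $\epsilon=\alpha$. Let $k\le\infty$ be maximal such that $\|z^j\|\le Z$ for $k_0\le j\le k$.

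We first show by induction that
$$\omega_j\le2Z,\qquad\alpha_j^2\le5Z\qquad(k_0\le j\le k). \tag{18}$$
Suppose that $\omega_j\le2Z$. A block of unit steps ends with $\|H\|\ge(1-o(1))q(1)^{N-1}s_j$, so it is discarded. For the step accepted in Step 2, (3) gives
$$(1-o(1))\alpha_j^2\le\omega_j+\|z^j\|\le4Z .$$
This proves the second bound and shows that $s_{j+1}/s_j=1+o(1)$.

Now let $j+1\le k$. If $j+1<k_0+M$, monotonicity of $F$ gives $\omega_{j+1}\le2\alpha^2$. Otherwise the window defining $F_{j+1}$ lies in $[k_0,k]$, and $\omega_{j+1}\le(1+o(1))Z$. This proves (18). For small $\alpha$ it therefore suffices to show that $k=\infty$.

Suppose that $k$ is finite. We have $\omega_{j+1}\le(1+o(1))\omega_j$ for $k_0\le j\le k$, while $\omega_{k+1}>Z$ and $\omega_{k_0}\le\alpha^2$. Hence $k-k_0>I+M$ for small $\alpha$. By (3) and (4),
$$z^{j+1}=a_jz^j+b_j(e+O(\alpha)),\qquad 1-o(1)\le a_j\le1,\quad b_j>0 . \tag{19}$$
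Iterating (19) expresses $z^j$ as a vector of norm at most $\alpha^2$ plus a nonnegative multiple of $e+O(\alpha)$. Therefore $z^j=\|z^j\|e+O(\alpha^2)$ for $k_0\le j\le k$.

Let $k-I\le j\le k$. Then $\omega_j\ge(1-o(1))Z$, so one of $z^{j-M},\dots,z^j$ has norm at least $(1-o(1))Z$. By (19), the component along $e$ loses at most a factor $1-o(1)$ per step. Thus $z^j=Z(e+o(1))$. Now (3) gives, uniformly in $0<\tau\le1/\alpha$,
$$\frac{\|H(x^j+\tau\alpha d(x^j))\|}{\|H(x^j)\|}=1+\tau\alpha\big((\mu+o(1))\tau-1\big). \tag{20}$$

Since $\mu<1-\gamma$, the step $\alpha$ satisfies (1). So $\alpha_j=\tau\alpha$ with $\tau=1$ or $\tau\ge1/\nu$. For these $\tau$, the second inequality in (17) shows that (20) is at least $1-(1-\mu+o(1))\alpha$. Lemma 1(c) then yields
$$W_k/\theta_k\le1+2\big(L'(1-\mu)+o(1)\big)\alpha .$$

On the other hand, for a trial step $\tau\alpha$ with $\tau\ge1/\nu$, (20) shows that the left side of (1) is at least
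$$1+\frac{2\alpha}\nu\Big(\frac\mu\nu-1+\gamma+o(1)\Big).$$
By (17), all these steps are rejected at iteration $k$. Hence $\alpha_k=\alpha$, and
$$\frac{\|z^{k+1}\|}{\|z^k\|}=\frac{1-(1-\mu)\alpha+o(\alpha)}{1-2\alpha/m+o(\alpha)}<1 .$$
This contradicts the maximality of $k$. □

We note for Section 5 that this proof uses $H$ only through Lemma 3, (3) and (4). It does not use (5).

## 4 Choice of the reference value

We now specialize to step halving and compare the three rules.

**Theorem 9** *Assume (A1) and (A2). Let $\nu=1/2$ and $0<\gamma\le1/(4m)$, and let $N\ge0$ be arbitrary. Then every admissible run eventually takes only unit steps if and only if*

1. *$M\ge m-3$, for the maximum rule;*
2. *$M\ge2m-7$, for the mean rule;*
3. *$m\le3$, or $m=4$ and $M\ge1$, for the recursive rule.*

*If the condition fails, then for every sufficiently large $i$ there is an open set, with $0$ in its closure, from which all runs converge to $0$ with constant stepsize $2^{-i}$. The conclusion of Proposition 8 then holds as well.*

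**Proof** Assumption (A3) holds, and $L^*=m-4+\gamma m$. In each of the three cases the stated condition is $L\ge m-7/2$. If it fails, then $L\le m-4<L^*$, because $2L$ is an integer. The negative assertions follow from (16) and Propositions 7 and 8.

Suppose that $L\ge m-7/2$. By Theorem 6 it suffices to show that $D(\alpha)<0$ for $\alpha\le1/2$. Put $j=m-4$ and $h=\alpha/m\le1/(2m)$. Then
$$
\begin{aligned}
\phi(2\alpha,\bar z(\alpha))&=(1+2jh+4h^2)^2+4\gamma mh\\
&\le1+(4j+1)h+(4j^2+8)h^2+16jh^3+16h^4 .
\end{aligned}
$$
For $m=2$ this is at most $1-7h+24h^2<1$. For $m=3$ it is at most $1-3h+12h^2<1$. For $m\ge4$ we have $h\le1/8$, so
$$
\begin{aligned}
\phi(2\alpha,\bar z(\alpha))&\le1+(4j+2)h+(4j^2+2j+\tfrac14)h^2\\
&<1+(4j+2)h+(2j+1)(4j+3)h^2\\
&\le(1-h)^{-(4j+2)}\le(1-h)^{-4L}\le g(q(\alpha)^{-2}).
\end{aligned}
$$
Thus $D(\alpha)<0$ in all cases. □

Taking $M=0$ shows that, for these parameters, the acceptance property found in [FIS21] for $m=2$ extends to $m=3$ and fails for every $m\ge4$.

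The backtracking factor also matters. For $\nu=1/10$ and $m=3$, (16) gives $L^*=35+15\gamma$, so the maximum rule has locks for every $M\le35$. In the other direction, suppose that $\nu\ge1-1/m$ and (A3) holds. With $\beta=\alpha/\nu$,
$$1-\beta+\frac{\beta^2}{\bar z(\alpha)}<1-\beta+\frac\beta\nu\Big(1-\frac1m\Big)^2\le1-2\gamma\beta .$$
Hence $D(\alpha)<0$. Sufficiently fine backtracking therefore secures the unit step in admissible runs even without memory.

Other reference values can be treated in the same way. Theorem 6 and Proposition 7 use only $W_k\ge\theta_k$, continuity of $g$, and parts (a) and (b) of Lemma 1. Consider the average of Zhang and Hager [ZH04] with a constant weight $a\in(0,1)$,
$$W_k=\sum_{i=0}^ka^i\theta_{k-i}\Big/\sum_{i=0}^ka^i .$$
It has these properties with $g(r)=(1-a)/(1-ar)$, read as $+\infty$ when $ar\ge1$. Its lag is $L=a/(1-a)$, and $g(r)\ge r^L$ by Jensen's inequality. For $a=0.85$ and the parameters of Theorem 9, the same proof shows that unit steps are guaranteed exactly when $m\le9$.

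## 5 Examples

The global theory of [FL91] assumes that the level sets of $\theta$ are bounded and that every stationary point of $\theta$ solves the equations. We show that these hypotheses do not exclude locking, even from large sets of starting points. Throughout, $\nu=1/2$, $m\ge4$ and $0<\gamma\le1/(4m)$.

Both systems below have the form $H(t,y)=(p(t,y),\kappa t^m)$ with $\kappa>0$, where $(t,y)\mapsto(t,p)$ is a diffeomorphism of the plane. Hence both global hypotheses hold. Also (A1) and (A2) hold, with $v=(\pm1,0)$ and $B(v)=(1,0)$.

**Example 10** Let $H(t,y)=(y+t^2-y^2+y^3,\ t^m)$, and use the monotone linesearch, $M=N=0$. The formula in the proof of Theorem 9 gives $D(2^{-i})>0$ for every $i\ge1$.

Start from $x^0=\rho(1,c)$, with $c\ne0$ and $\rho>0$ small. The first step is a unit step, and
$$x^1=\big((1-1/m)\rho,\ O(\rho^2)\big),\qquad z(x^1)=\frac{1-m^2c^2}{q(1)}\,e+O(\rho).$$
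Since $\bar z(2^{-i})<\bar z(1)=1/q(1)$, the coefficient of $e$ equals $\bar z(2^{-i})$ for some $c=c_i>0$. For $c$ near $c_i$ and small $\rho$, the point $x^1$ lies in the set $U$ of Proposition 7.

Thus each stepsize $2^{-i}$ becomes permanent from an open sector with vertex at the solution. In particular, the starting points which lead to unit steps are not asymptotically dense, in contrast with the case $m=2$.

For $M\ge1$, a start sufficiently close to the solution in an admissible direction outside $\mathcal N$ does not lock. The large value $\theta_0$ admits a second unit step, and Lemma 4 applies. That value is forgotten, however, in a run which comes from farther away.

**Proposition 11** *Fix $m$, $M$, $N$ and a rule for which the condition of Theorem 9 fails. For every $\eta\in(0,1)$ there is a $C^\infty$ system in the plane, satisfying both global hypotheses, with the following properties.*

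1. *Undamped Newton's method converges to $0$ with ratio $1-1/m$ from every point with $t\ne0$.*
2. *Every run started with $|t|\ge\eta$ converges to $0$, but has $\alpha_k\le\eta$ for all large $k$.*
3. *If the rule is replaced by one which satisfies the condition of Theorem 9, every run started with $t\ne0$ eventually takes only unit steps.*

**Proof** Put $\chi=(1-1/m)^{\max(N,1)}$ and $\tau=\eta\chi^{M+1}$. Let $\psi$ be a smooth function which equals $t^2$ near $0$ and vanishes for $|t|\ge\tau$. Take $p=y+\psi(t)$ and $H=(p,\kappa t^m)$, where $\kappa\in(0,1]$ will be chosen below. The Newton direction is defined for $t\neq0$ and does not depend on $\kappa$. A step of length $\alpha$ satisfies
$$t^+=(1-\alpha/m)t,\qquad |p^+-(1-\alpha)p|\le C\alpha^2t^2 .$$

Every run has $\sum\alpha_k=\infty$. Otherwise it would stay in a compact set on which $t\neq0$, and there the stepsizes are bounded below. Hence $t_k\to0$. Since
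$$|p^+/t^+|\le(1-\alpha/2)|p/t|+2C\alpha|t|,$$
we also have $p_k/t_k\to0$. So every run converges along $(1,0)$ or $(-1,0)$ and is admissible. The same estimates with $\alpha=1$ prove assertion 1, and Theorem 9 gives assertion 3.

The constants in Lemma 3, (3) and (4) are uniform in $\kappa\in(0,1]$. We may therefore fix one $\delta<\tau$ for which Proposition 8 holds for all such $\kappa$ and both directions $(\pm1,0)$. We also require that $\psi(t)=t^2$ for $|t|\le\delta$.

Let $|t_0|\ge\eta$, and let $k_1$ be the last index with $|t_k|\ge\eta$. One iteration multiplies $|t|$ by a factor of at least $\chi$. Thus, for $k\le k_1+M$, all trial points have $|t|\ge\tau$. There a unit step gives $p=0$ and multiplies $\theta$ by at most $(1-1/m)^{2m}$, so it satisfies (1).

Consequently $p_k=0$ and $|t_k|<1$ for $k_1<k\le k_1+M+1$. It follows that
$$F_k\le\kappa^2/2\quad\text{and}\quad|p_k|\le\kappa\qquad\text{for all }k\ge k_1+M+1 .$$

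Let $k_0$ be the first index with $|t_k|\le\delta/4$. Then $k_0>k_1+M+1$, $|t_{k_0}|\ge\chi\delta/4$ and $|y_{k_0}|\le t_{k_0}^2+\kappa$. If $\kappa$ is small enough, independently of the run, then $x^{k_0}\in K(\delta)$ and $F_{k_0}\le\delta\|x^{k_0}\|^4$. Proposition 8 gives assertion 2. □
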